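# Finite Branching in Higher-Order Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usable rules theorem of Suzuki, Kusakari and Blanqui for higher-order rewrite systems assumes that every term has finitely many one-step reducts. This holds for finite systems whose left-hand sides are patterns, but it can fail for a single rule with an arbitrary left-hand side. We ask whether the assumption can be checked, and we determine the exact boundary in terms of the order of the free variables of the rules. Finite branching is decidable for finite systems of order at most four. It is undecidable at order five, even for one rule. We also show that finite plain function-passing systems of any order are finitely branching.

## 1 Introduction

Higher-order rewrite systems (HRSs) rewrite simply typed λ-terms by matching modulo βη [MN98]. Suzuki, Kusakari and Blanqui [SKB11] extended the termination technique of usable rules to HRSs. Their theorem allows left-hand sides that are not patterns in the sense of Miller [Mi91]. Its proof collects the reducts of a term in a finite list, and so it assumes that the system is *finitely branching*.

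This assumption is not implied by finiteness of the system. Consider the following three rules, where $F:(o\to o)\to o$:

$$
\begin{aligned}
\mathrm n(F(\lambda x.x))&\to F(\lambda x.\mathrm s(x)) &&(1)\\
\mathrm n(F(\lambda x.\mathrm s(x)))&\to F(\lambda x.x) &&(2)\\
\mathrm n(F(\lambda x.x))&\to F(\lambda x.0) &&(3)
\end{aligned}
$$

Rule (1) rewrites $\mathrm n(0)$ to every $\mathrm s^k(0)$, by taking $F=\lambda h.h^k(0)$. The left-hand side of (2) matches any term in finitely many ways. The left-hand side of (3) has infinitely many matchers, but the rule is finitely branching, since a reduct of $\mathrm n(t)$ at the root is $t$ with some subterms replaced by $0$.

Can a termination prover tell such rules apart? Give basic types order one, and let the order of a rule be the largest order of its free variables. We prove the following.

- Finite branching is decidable for finite HRSs of order at most four (Theorem 4.1).
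- It is undecidable for HRSs consisting of one rule of order five (Theorem 5.1).

We also observe that the question does not arise for finite plain function-passing systems (Proposition 3.1). It does arise outside that class, where the usable rules criterion can fail for a finite system (Example 3.2).

To our knowledge, the problem has not been studied at any order. The later usable rules theorem of Fuhs and Kop [FK19] concerns pattern left-hand sides. Termination without the pattern restriction has recently been taken up by Niederhauser and Middeldorp [NM25, NM26].

The closest results concern matching. Fourth-order matching is decidable [Pad00], and its solutions are described by tree automata [CJ98]. Higher orders and variants of matching are treated in [L03, J05, S09, D25]. There the matched term is given. Finite branching quantifies over all matched terms, and it counts reducts rather than matchers. Our proofs use none of these results.

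Several of our ideas have earlier sources. Measuring a normal form by its growth steps follows Parys [Par16]. Nested binders that generate unboundedly many tests go back to Urzyczyn [U99] and Loader [L01]. Auxiliary arguments that constrain the shape of an unknown are used in [L03, D25].

Section 2 fixes notation, and Section 3 treats plain function-passing systems. Sections 4 and 5 prove the two theorems. Section 6 lists remaining problems.

## 2 Preliminaries

We follow [MN98, SKB11]. A basic type has *order* 1, and $\mathrm{ord}(\alpha\to\beta)=\max(\mathrm{ord}(\alpha)+1,\mathrm{ord}(\beta))$.

Terms are simply typed η-long β-normal forms $\lambda\overline x.a(t_1,\dots,t_n)$, taken up to renaming of bound variables. There are infinitely many variables of each type. We normalize tacitly after every application and substitution. The *symbols* of a term are its function symbols and its free variables. Its *size* is
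$$|\lambda\overline x.a(t_1,\dots,t_n)|=n+|t_1|+\dots+|t_n|.$$
Only finitely many terms of a given type have bounded size and symbols in a given finite set.

A *rule* $l\to r$ consists of two terms of the same basic type, where $l$ is headed by a function symbol and $FV(r)\subseteq FV(l)$. An HRS is a set of rules, and it rewrites $C[l\theta]$ to $C[r\theta]$. The *order* of a rule or of a finite HRS is the largest order of its free variables. Function symbols may have any order.

An HRS is *finitely branching* if every term has finitely many one-step reducts. A term has finitely many positions. Hence a finite HRS is finitely branching iff the set $\{r\theta\mid l\theta=t\}$ is finite for each rule $l\to r$ and each term $t$.

We use Dickson's lemma, König's lemma and the following three results.

**Proposition 2.1** [M84]. Reachability in Petri nets is decidable.

**Proposition 2.2** [VJ85]. Let $E\subseteq\mathbb N^k$ be upward closed. The finitely many minimal elements of $E$ can be computed from a procedure that decides, for $v\in(\mathbb N\cup\{\omega\})^k$, whether $E$ has an element $\le v$.

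A *tiling instance* consists of a finite set $\Lambda$ of tiles, a subset of final tiles, a border symbol $\#\notin\Lambda$, and a relation $\Delta\subseteq(\Lambda\cup\{\#\})^2\times\Lambda$. A *solution* is a labelling $a$ of a grid $\{0,\dots,m\}\times\{0,\dots,n\}$, with $m,n\ge1$, such that:

- $a(i,j)=\#$ if $ij=0$;
- $(a(i-1,j),a(i,j-1),a(i,j))\in\Delta$ otherwise;
- $a(m,n)$ is final.

**Proposition 2.3** [GR97]. It is undecidable whether a tiling instance has a solution.

This is the emptiness problem for two-dimensional on-line tessellation automata, with the input letters forgotten.

## 3 Plain Function-Passing Systems

In [SKB11], a rule $l\to r$ is *plain function-passing* (PFP) if every subterm $Z(r_1,\dots,r_n)$ of $r$ with $Z\in FV(r)$ has a prefix $Z(r_1,\dots,r_k)$ that is a *safe subterm* of $l$.

We need only the following consequence of their definition of safety. A safe subterm has its free variables in $FV(l)$, and it is obtained from an argument of $l$ by steps of three kinds:

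- removing a leading λ;
- passing to an argument of a head that is not in $FV(l)$;
- passing from $t(x)$ to $t$, where $x\notin FV(t)\cup FV(l)$.

**Proposition 3.1.** Every finite PFP-HRS is finitely branching.

*Proof.* Suppose $l\theta=l\theta'$, where both substitutions act only on $FV(l)$, and choose all other variables fresh for them. Each of the three steps preserves the property $t\theta=t\theta'$. So $\theta$ and $\theta'$ agree on all safe subterms. Induction on $r$ gives $r\theta=r\theta'$, using the safe prefix at each subterm headed by a free variable. Thus a rule yields at most one reduct at each position. ∎

The usable rules theorem of [SKB11] concerns finitely branching PFP systems. It says that a component $C$ of static dependency pairs is non-looping if some reduction pair weakly orients its usable rules and the rules $\mathrm c(x_1,x_2)\to x_i$, and orients $C$ with at least one strict decrease. By Proposition 3.1, its branching hypothesis is redundant for finite systems. The next example shows that finiteness cannot replace both hypotheses.

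**Example 3.2.** Take rule (1) together with
$$\mathrm f(X,\mathrm s(Y))\to\mathrm f(\mathrm p(X),\mathrm p(X)),\qquad \mathrm p(\mathrm s(X))\to X.$$
The only usable rule of the component $\mathrm f^\sharp(X,\mathrm s(Y))\to\mathrm f^\sharp(\mathrm p(X),\mathrm p(X))$ is the rule for $\mathrm p$. Over $\mathbb N$, interpret $\mathrm s$ as successor, $\mathrm p$ as truncated predecessor, $\mathrm f^\sharp$ and $\mathrm c$ as maximum, and the other symbols as $0$. This weakly monotone interpretation [vdP96] satisfies all the constraints.

Nevertheless, the terms $\mathrm f^\sharp(\mathrm p^i(\mathrm n(0)),\mathrm s(0))$ form an infinite chain, because $\mathrm p^{i+1}(\mathrm n(0))\to^*\mathrm s(0)$. All arguments in this chain are terminating.

## 4 Decidability up to Order Four

**Theorem 4.1.** It is decidable whether a finite HRS of order at most four is finitely branching.

The proof is given at the end of this section. We first turn the problem into a comparison of sizes. We then express these sizes by finitely many counters on the substituted terms. Finally, we decide whether one counter can grow while others stay bounded.

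Fix a rule $l\to r$ of order at most four. Let $d\ge2$ bound the arity of all types and subtypes occurring in it.

### 4.1 Comparing sizes

Let $\Sigma_0$ consist of new variables $e:\beta$ and $c:\alpha\to\alpha'\to\beta$, for all basic types $\alpha,\alpha',\beta$ of the rule. We omit their type indices. A substitution is *ground* if it maps every variable of $FV(l)$ to a term whose symbols are in $\Sigma_0$. Let $\|t\|$ be the number of occurrences of $c$ in $t$.

For a type $\alpha$ with $n$ arguments, define
$$[\alpha]=\lambda x_1\dots x_n.\,c(u_1,c(u_2,\dots c(u_n,e)\dots)),$$
where $u_i$ is $x_i$ applied to the terms $[\gamma]$ for its argument types $\gamma$. Let $l^\circ$ and $r^\circ$ result from $l$ and $r$ by replacing each function symbol of type $\alpha$ with $[\alpha]$.

A *witness* is a set of ground substitutions on which $\|l^\circ\theta\|$ is bounded and $\|r^\circ\theta\|$ is unbounded.

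**Lemma 4.2.** The rule fails to be finitely branching iff it has a witness.

*Proof.* Let $t$ have basic type, and replace every symbol of type $\alpha$ in $t$ by $[\alpha]$. By induction on $t$, the result has exactly $|t|$ occurrences of $c$. If the symbols of $\Sigma_0$ are left unchanged instead, the number lies between $|t|/2$ and $|t|$.

On a witness, therefore, $|l\theta|$ is bounded and $|r\theta|$ is not. Then $l\theta$ takes finitely many values, and one of them has infinitely many reducts.

Conversely, let $\{r\theta\mid l\theta=t\}$ be infinite. We claim that its sizes are unbounded. Otherwise some $r\theta$ in it has a symbol $a$ that occurs in none of $t,l,r$. Replace $a$ in $\theta$ by $\lambda\overline x.s^k(a(\overline x))$, where $s$ is a fresh variable. This leaves $l\theta$ unchanged and makes $|r\theta|\ge k$, a contradiction.

Now replace all symbols in these substitutions by the terms $[\alpha]$, and rename basic types foreign to the rule into one of its own. By the first paragraph, we obtain a witness. ∎

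If $\theta$ is ground and $X\in FV(l)$, then $X\theta=\lambda\overline x.M_X$ with $M_X$ of basic type. The *parameters* $\overline x$ have order at most three. Hence all variables bound inside $M_X$ have basic type. We call these variables *local*.

Given an occurrence of a local variable $y$, let $\theta_z$ be $\theta$ with this occurrence replaced by $z(y)$, where $z$ is a new variable. The occurrence is *idle* if $z$ does not occur in $l^\circ\theta_z$.

**Lemma 4.3.** If there is a witness, then there is one on which the number of idle occurrences is bounded.

*Proof.* Suppose that $z$ occurs in $r^\circ\theta_z$ for some ground $\theta$ and some idle occurrence. Substitute $\lambda y.c(y,u)$ for $z$, where $u$ ranges over arbitrarily large terms built from $\Sigma_0$. This gives a witness with a constant number of occurrences of local variables.

Otherwise, replacing an idle occurrence by $e$ never changes $l^\circ\theta$ or $r^\circ\theta$. In each substitution of the given witness, repeat this until no idle occurrence remains. ∎

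### 4.2 Tests and profiles

A symbol is *small* if its order is at most two. All bound variables of $l^\circ$ and $r^\circ$ are small.

**Definition 4.4 (Modes and tables).** A *mode* of a small symbol with $n$ arguments is a pair $(w,J)$, where $w\in\{0,1\}$, $J\subseteq\{1,\dots,n\}$, and $|J|\le1$ if $w=0$. The mode $(0,\emptyset)$ is *null*. The symbols $e$, $c$ and $z$ always have the modes $(0,\emptyset)$, $(1,\{1,2\})$ and $(0,\{1\})$, respectively.

Let $t$ be a term of basic type with only small symbols, and let $\kappa$ assign modes to them. The *pruned tree* $t/\kappa$ is obtained by keeping, at each node of mode $(w,J)$, only the arguments in $J$. Its *weight* $\mathrm{wt}(t/\kappa)$ is the sum of the numbers $w$ over its nodes.

Let $A=\lambda g_1\dots g_n.t$ have order at most three and only small symbols, with modes $\kappa$. The *table* of $A$ maps modes $\overline\mu$ for $\overline g$ to the pair $(p,I)$, where
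$$p=\min(2,\mathrm{wt}(t/\kappa\overline\mu)),\qquad I=\{i\mid g_i\text{ occurs in }t/\kappa\overline\mu\}.$$

A pruned tree of weight $k$ has at most $1+dk$ leaves, and one of weight $0$ is a path. Writing $\mu_i=(w_i,J_i)$, a table therefore has the following properties.

- **(T1)** Its value does not change if $\mu_i$ is changed for indices $i\notin I$.
- **(T2)** If $p\le1$, then $\sum_{i\in I}w_i\le p$.
- **(T3)** If $p=0$, then $\mu_i$ is null for at most one $i\in I$.

A *test* $\tau$ for $X$ assigns to each parameter $x$ a function $\tau_x$ of this form satisfying (T1)–(T3). There are finitely many tests. We treat $c$ and $z$ as further parameters whose argument is the symbol itself, so their tables are fixed.

**Definition 4.5 (Evaluation).** Let $N$ be a term of basic type built from the parameters, $e$, and local variables. We define a set $\mathrm{live}_\tau(N)$ of variables, a set $\mathrm{used}_\tau(N)$ of table entries, and a number $\mathrm{gr}_\tau(N)$, the *growth* of $N$. The *class* $\mathrm{cl}_\tau(N)$ is the largest $p$ at an entry in $\mathrm{used}_\tau(N)$. Empty maxima are $0$.

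For a local variable $y$, the three values are $\{y\}$, $\emptyset$ and $0$. For $e$, they are $\emptyset$, $\emptyset$ and $0$. For $N=x(\lambda\overline y_1.N_1,\dots,\lambda\overline y_n.N_n)$, put
$$\mu_i=\bigl(\min(1,\mathrm{cl}_\tau(N_i)),\ \{j\mid y_{ij}\in\mathrm{live}_\tau(N_i)\}\bigr),\qquad (p,I)=\tau_x(\overline\mu).$$
Let $\varepsilon$ be the entry $(x,\overline\mu)$ with $\mu_i$ made null for $i\notin I$. Then
$$
\begin{aligned}
\mathrm{live}_\tau(N)&=\textstyle\bigcup_{i\in I}(\mathrm{live}_\tau(N_i)\setminus\overline y_i),\\
\mathrm{used}_\tau(N)&=\{\varepsilon\}\cup\textstyle\bigcup_{i\in I}\mathrm{used}_\tau(N_i),\\
\mathrm{gr}_\tau(N)&=[p=2]+\textstyle\max_{i\in I}\mathrm{gr}_\tau(N_i),
\end{aligned}
$$
where $[p=2]$ is $1$ if $p=2$ and $0$ otherwise. The node $N$ is *$\tau$-growing* if $p=2$. The test *visits* the root, and from a visited node it visits the $N_i$ with $i\in I$.

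By induction and (T3), a term of class $0$ has at most one live variable. Thus each $\mu_i$ is indeed a mode. A free variable is live iff one of its occurrences is visited.

**Lemma 4.6.** Let $\overline A$ be arguments for the parameters, with only small symbols, and let $\tau$ consist of their tables under $\kappa$. Put $N^*=N\{\overline x:=\overline A\}/\kappa$, where local variables have null mode. For an entry $\varepsilon=(x,\overline\mu)$ with $A_x=\lambda\overline g.t$, put $t_\varepsilon=t/\kappa\overline\mu$. Let $\varepsilon$ range over $\mathrm{used}_\tau(N)$.

1. Apart from $e$, the symbols of $N^*$ are the variables in $\mathrm{live}_\tau(N)$ and the symbols of $\overline A$ that occur in some $t_\varepsilon$.
2. $\min(2,\mathrm{wt}(N^*))=\mathrm{cl}_\tau(N)$.
3. $\mathrm{wt}(N^*)$ is at least $\mathrm{gr}_\tau(N)$, at least every $\mathrm{wt}(t_\varepsilon)$, and at least $\mathrm{wt}(N'^*)$ for every visited subterm $N'$.
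4. $\mathrm{wt}(N^*)$ is bounded by a function of $d$, $\mathrm{gr}_\tau(N)$ and $\max_\varepsilon\mathrm{wt}(t_\varepsilon)$.

*Proof.* We use induction on $N$. The cases of $e$ and of a local variable are immediate. Otherwise let $\varepsilon$ be the entry at the root.

By the induction hypothesis, $\mu_i$ records whether $N_i^*$ has positive weight and which $y_{ij}$ occur in it. Hence $N^*$ arises from $t_\varepsilon$ by replacing each node $g_i$ with $N_i^*$, and grafting the $j$-th subtree of that node at every leaf $y_{ij}$. No subtree of $t_\varepsilon$ is erased. This proves (1).

Put $P=\mathrm{wt}(t_\varepsilon)$ and $P'=\max_{i\in I}\mathrm{wt}(N_i^*)$. Nodes of weight $0$ are replaced by paths, so they duplicate nothing. Therefore $\mathrm{wt}(N^*)=\max(P,P')$ if $P\le1$. If $P\ge2$, then
$$\max(P,P'+1)\le\mathrm{wt}(N^*)\le P(1+P')(1+dP')^{P}.$$
Statements (2)–(4) follow, since the growth increases exactly in the second case. ∎

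The *profile* of $\theta$ is the family of sets $\mathrm{used}_\tau(M_X)$, for all $X\in FV(l)$ and all tests $\tau$. There are finitely many possible profiles. In the next lemma, ground substitutions may also contain $z$.

**Lemma 4.7.** Let $u$ be a subterm of basic type of $l^\circ$ or $r^\circ$, and let $\kappa$ assign modes to the variables bound above it. From a profile one can compute a set $\mathrm{Use}(u,\kappa)$ of pairs $(X,\tau)$ such that the following hold for substitutions $\theta$ with this profile.

1. The number $\min(2,\mathrm{wt}(u\theta/\kappa))$ is computable from the profile. So is the set of variables bound above $u$ that occur in $u\theta/\kappa$.
2. On any set of such substitutions, $\mathrm{wt}(u\theta/\kappa)$ is bounded iff $\mathrm{gr}_\tau(M_X)$ is bounded for all $(X,\tau)\in\mathrm{Use}(u,\kappa)$.
3. If $(X,\tau)\in\mathrm{Use}(u,\kappa)$ and $\tau$ visits $N$ in $M_X$, then $|\mathrm{live}_\tau(N)|\le1+d\cdot\mathrm{wt}(u\theta/\kappa)$.
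4. If $z$ occurs in $u\theta/\kappa$, then $\tau$ visits an occurrence of $z$ in $M_X$ for some $(X,\tau)\in\mathrm{Use}(u,\kappa)$.

*Proof.* We use induction on $u$, for all $\kappa$.

If $u=a(u_1,\dots,u_n)$ with $a\notin FV(l)$, let $(w,J)$ be the mode of $a$. Take the union of the sets $\mathrm{Use}(u_j,\kappa)$ for $j\in J$. All claims follow from the induction hypothesis.

If $u=X(\lambda\overline g_1.u_1,\dots,\lambda\overline g_n.u_n)$, then (1) for the $u_i$ lets us compute the tables of the instantiated arguments. They form a test $\tau$. Take $(X,\tau)$ together with the sets $\mathrm{Use}(u_i,\kappa\overline\mu)$ for all $(x_i,\overline\mu)\in\mathrm{used}_\tau(M_X)$. For these entries, $t_\varepsilon=u_i\theta/\kappa\overline\mu$. Entries of $c$ and $z$ have weight at most $3$. All claims now follow from Lemma 4.6 and the induction hypothesis. For (3), note that the live variables of $N$ are leaves of $N^*$. ∎

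At the root nothing is pruned, and the weights are $\|l^\circ\theta\|$ and $\|r^\circ\theta\|$. We write $\mathrm{Use}(l)$ and $\mathrm{Use}(r)$ for the corresponding sets.

Inserting $z$ at a local variable changes no class and no live set, and only adds entries of $z$. So it does not change $\mathrm{Use}(l)$, and statement (4) gives:

$(\ast)$ Every non-idle occurrence in $M_X$ is visited by some $\tau$ with $(X,\tau)\in\mathrm{Use}(l)$.

### 4.3 Pumping

Fix $X$. From now on, terms do not contain $z$. A subterm of $M_X$ may have arbitrarily many free local variables, so we count them according to the tests for which they are live.

**Definition 4.8 (States).** Let $T$ be a set of tests. The *$T$-state* of $N$ is $(\beta,T,(U_\tau)_{\tau\in T},m)$, where $\beta$ is the type of $N$ and $U_\tau=\mathrm{used}_\tau(N)$. The multiset $m$ contains one *place* $(\mathrm{type}(y),T_y)$ for each variable $y$ such that
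$$T_y=\{\tau\in T\mid y\in\mathrm{live}_\tau(N)\}$$
is nonempty. We say that $N$ *realizes* this state. Any tuple of this form is called a state. We write $S\le S'$ if the first three components agree and $m\subseteq m'$.

Replacing a free local variable by $e$ removes its place and changes nothing else. So realizable states are downward closed.

A *production* for a state $S$ consists of a head $x$, premise states $S_1,\dots,S_n$ with test sets $T_i\subseteq T$, and a naming of places. The places of $S$ are named by distinct variables of the appropriate types. Those of each $S_i$ are named by distinct variables among these and $\overline y_i$. For each $\tau\in T$, read $\mu_i$ off $S_i$ if $\tau\in T_i$, and let $\mu_i$ be null otherwise. We require that $\tau_x(\overline\mu)$ has $I=\{i\mid\tau\in T_i\}$, and that the equations for $\mathrm{live}_\tau$ and $\mathrm{used}_\tau$ hold.

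Each state has finitely many productions, and they are computable. By (T1), suitably renamed realizers of the premises combine into a realizer of $S$. Conversely, label every node of a term with its state for those tests of $T$ that visit it. Then every node headed by a parameter is an instance of a production.

Call a sequence $S^0,S^1,\dots$ *reduced* if each state is a premise of a production for the preceding one, and there are no $i<j$ with $S^i\le S^j$. By the lemmas of Dickson and König, the reduced sequences from a given state form a finite tree. This tree can be computed.

**Lemma 4.9.** Realizability of a state is decidable.

*Proof.* In a smallest realizer, the labels along every path form a reduced sequence. Indeed, if $S^i\le S^j$ with $i<j$, the lower subterm could replace the upper one after renaming its variables and replacing some of them by $e$. So the depth of a smallest realizer has a computable bound. Up to renaming, finitely many terms have bounded depth. ∎

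Now fix a set $L$ of tests and a test $\rho$.

**Definition 4.10 (Pumpable states).** A production for $S$ with a distinguished premise $S_i$ is a *loop step* if:

- $S$ and $S_i$ have the same $T$ and the same sets $U_\tau$, and $\rho\in T$;
- the node is not $\tau$-growing for any $\tau\in L\cap T$;
- the other premises are realizable;
- $S$ and $S_i$ each have at most $d+d|L|$ places, counted with multiplicity.

For a loop step and any further multiset $m$ of places, write $S_i+m\Rightarrow S+m$. A state $S$ is *cyclic* if $S\Rightarrow^+S'\ge S$ for some $S'$, by a sequence containing a $\rho$-growing step. The *pumpable* states are generated by two clauses.

- **(P1)** $S$ is pumpable if $S\le S'$ for a realizable cyclic state $S'$.
- **(P2)** $S$ is pumpable if it has a production with realizable premises, one of which is pumpable.

**Lemma 4.11.** Pumpability is decidable. A pumpable state has a set of realizers on which $\mathrm{gr}_\rho$ is unbounded and $\mathrm{gr}_\tau$ is bounded for all $\tau\in L\cap T$.

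*Proof.* By Lemma 4.9 we can list the finitely many loop steps. They form a Petri net, with the first three components of a state as finite control. The cyclic states are upward closed.

Fix a control value and a vector $v$ over $\mathbb N\cup\{\omega\}$. Whether some cyclic state has this control value and a multiset $m\le v$ is a reachability question for the following net. It generates some $m\le v$ in two copies. It runs loop steps on the first copy, including a $\rho$-growing one, and returns to the given control value. It then removes tokens from both copies together, or from the first alone, and must empty both. By Propositions 2.1 and 2.2, the minimal cyclic states are computable.

To decide (P1), take each minimal cyclic state with the same control value as $S$, and test its least upper bound with $S$ for realizability.

If $S\le S'$ and $S'$ is pumpable using (P2) $k$ times, then so is $S$: delete the surplus variables throughout. Hence a shortest derivation of pumpability follows a reduced sequence, and we can search all of these.

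For the second claim, consider (P1). Start from a realizer of $S'$ and repeat the cycle, using fixed realizers for the other premises. Every test in $T$ visits the distinguished premise, so variables not involved in a step keep their places. Each round increases $\mathrm{gr}_\rho$. For $\tau\in L\cap T$, the growth never exceeds the maximum growth of the fixed terms used. Finally, replace the surplus variables by $e$. Clause (P2) preserves the claim, because $\rho$ visits the pumpable premise and the other arguments stay fixed. ∎

**Proof of Theorem 4.1.** We show that a witness exists iff there are a profile and a pair $(X,\rho)\in\mathrm{Use}(r)$ with the following properties.

- For each variable of $FV(l)$, its *root state* is realizable. This state has the result type of the variable, all tests, the sets $U_\tau$ prescribed by the profile, and no places.
- The root state of $X$ is pumpable for $\rho$ and $L=\{\tau\mid(X,\tau)\in\mathrm{Use}(l)\}$.

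These properties are decidable by Lemmas 4.9 and 4.11, so the theorem then follows from Lemma 4.2.

Suppose they hold. Fix realizers for the other variables, and let $M_X$ range over the realizers given by Lemma 4.11. Replace any remaining free local variables by $e$. By Lemma 4.7(2), we obtain a witness.

Conversely, take a witness as in Lemma 4.3. We may assume that its profile is constant. By Lemma 4.7(2), $\mathrm{gr}_\rho(M_X)$ is unbounded for some $(X,\rho)\in\mathrm{Use}(r)$, while $\mathrm{gr}_\tau(M_X)$ is bounded for $\tau\in L$.

By $(\ast)$, a free local variable of a subterm $N$ either has an idle occurrence or is live for a test of $L$ that visits $N$. By Lemma 4.7(3), the number of these variables is bounded. So finitely many states label the nodes of all the terms $M_X$.

In $M_X$, choose a path visited by $\rho$ that contains $\mathrm{gr}_\rho(M_X)$ many $\rho$-growing nodes. Call a node of this path *exceptional* if it is growing for a test of $L$ that visits it, or if one of its arguments off the path contains an idle occurrence. The number of exceptional nodes is bounded. When $\mathrm{gr}_\rho(M_X)$ is large enough, some stretch without exceptional nodes therefore contains two $\rho$-growing nodes with the same state $S$.

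Between these two nodes, $T$ and the sets $U_\tau$ are constant, since they can only shrink downwards. Consider a node from the upper one down to the parent of the lower one. Let $N_i$ be its argument on the path, and let $N_j$ be another argument.

Suppose $\tau\in L$ visits $N_j$. At this node $p\le1$. The node and $N_i$ have the same class, so $w_i\ge p$. By (T2), $w_j=0$, and so $N_j$ has at most one variable live for $\tau$. As $N_j$ has no idle occurrence, it has at most $|L|$ free local variables.

Delete from the production all variables except $\overline y_i$ and those free in the other arguments. The deleted variables have the same places in the premise and in the conclusion, and what remains is a loop step. Thus $S$ is cyclic. It is also realizable, so (P1) and (P2) show that the root state is pumpable. ∎

## 5 Undecidability at Order Five

**Theorem 5.1.** It is undecidable whether an HRS consisting of one rule of order five is finitely branching. This holds for rules with two free variables over one basic type.

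One variable $X$ encodes a tiling. The other variable $W$ iterates its argument, and it can produce infinitely many reducts only if $X$ is a correct encoding. We prepare the ingredients first and prove the theorem at the end of the section.

Let $U=o\to o$. We use function symbols $\bot:o$ and $\vee:o\to o\to o$, with no rules for them. An empty disjunction is $\bot$. Put
$$\mathrm{id}=\lambda x.x,\qquad K(t)=\lambda x.t,\qquad \underline k=\lambda g z.g^k(z):U\to U.$$

### 5.1 Iteration

Call $\Phi=\lambda gz.t$ of type $U\to U$ *expanding* if both $g$ and $z$ occur in $t$ and $\Phi\ne\underline1$.

**Lemma 5.2.** Fix a term $u$. As $W:(U\to U)\to o$ ranges over the terms such that $W(\Phi)=u$ for some expanding $\Phi$, the term $W(\underline2)$ takes finitely many values.

*Proof.* Write $W=\lambda n.T_0$. For a subterm $T$, abbreviate $T\{n:=\Phi\}$ by $T[\Phi]$.

First let $\Phi=\underline k$ with $k\ge2$. If $T=n(\lambda x.T_1,T_2)$ and $x$ occurs $\mu$ times in $T_1[\underline k]$, then
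$$|T[\underline k]|=(1+\mu+\dots+\mu^{k-1})\,|T_1[\underline k]|+\mu^k\,|T_2[\underline k]|.$$
The same equation holds for the number of occurrences of any symbol. By induction on $T$, all these numbers are nondecreasing in $k\ge1$. So $|W(\underline2)|\le|u|$, and all symbols of $W(\underline2)$ occur in $u$.

Otherwise, the body of $\Phi$ contains a head other than $g$ that has an argument. Define $T'$ from $T$ by working from the leaves upwards and replacing $n(\lambda x.T_1',T_2')$ with $T_1'$ whenever $x\notin FV(T_1')$. Then $T'[\underline2]=T[\underline2]$.

We show by induction that $|T'|\le2|T[\Phi]|$ and that all symbols of $T'$ except $n$ occur in $T[\Phi]$. Only the case $T=n(\lambda x.T_1,T_2)$ needs an argument.

- If $x\notin FV(T_1')$, an outermost $g$ in $\Phi$ puts a copy of $T_1[\Phi]$, with $x$ instantiated, into $T[\Phi]$.
- If $x\in FV(T_1')$, then $x$ occurs in $T_1[\Phi]$, so no part of the body of $\Phi$ is erased. Hence $T[\Phi]$ contains copies of both arguments, and $|T[\Phi]|\ge1+|T_1[\Phi]|+|T_2[\Phi]|$.

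Thus $\lambda n.T_0'$ ranges over a finite set, and it determines $W(\underline2)$. ∎

### 5.2 Tilings as graphs

Fix a tiling instance. A *graph* has finitely many ordered vertices and a root. Its least vertex $0$ is the *sink* and is labelled $\#$. Every other vertex $i$ has a label $a_i\in\Lambda$ and two successors $\varphi_1(i),\varphi_2(i)<i$. We put $\varphi_1(0)=\varphi_2(0)=0$.

We describe the graphs that fail to be tilings by a nondeterministic automaton on graphs; compare [ANR05]. Its set of *values* is
$$Q=\bigl((\Lambda\cup\{\#\})\times\{0,1,2\}^3\bigr)\cup\{\mathit{fail}\}.$$
A tuple records the label of a vertex, its colour, and the colours of its two successors. For $u=(a_1,k_1,k_{11},k_{12})$ and $w=(a_2,k_2,k_{21},k_{22})$, put
$$\delta_a(u,w)=\{(a,1,k_1,k_2),\ (a,2,k_1,k_2)\}$$
provided that $(a_1,a_2,a)\in\Delta$, that $k_{12}=k_{21}$, and that $k_{12}\ne0$ if $k_1k_2\neq0$. In all other cases, $\delta_a(u,w)=\{\mathit{fail}\}$.

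A *run* gives the sink the value $v_\#=(\#,0,0,0)$, and gives each other vertex $i$ a value $v_i\in\delta_{a_i}(v_{\varphi_1(i)},v_{\varphi_2(i)})$. A value is *bad* if it is $\mathit{fail}$ or its label is not final. A graph is *correct* if no run gives the root a bad value.

**Lemma 5.3.** The instance has a solution iff there is a correct graph.

*Proof.* Given a solution, merge the border cells into the sink. Let $\varphi_1$ and $\varphi_2$ decrement the two coordinates, and take $(m,n)$ as the root. This graph is correct.

Conversely, take a correct graph. Every colouring of the other vertices by $1$ and $2$, with the sink coloured $0$, determines a run, and $\mathit{fail}$ propagates to the root. Two distinct vertices are distinguished by some colouring. So at every vertex $i\ne0$ reachable from the root:

- the labels satisfy $\Delta$;
- $\varphi_1\varphi_2(i)=\varphi_2\varphi_1(i)$;
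- this vertex is not the sink unless $\varphi_1(i)$ or $\varphi_2(i)$ is.

Put $\nu(i,j)=\varphi_1^i\varphi_2^j(\text{root})$, and let $m,n$ be least with $\nu(m,0)=\nu(0,n)=0$. The root has a final label, so $m,n\ge1$. For $i\le m$ and $j\le n$, the last two properties show that $\nu(i,j)=0$ iff $i=m$ or $j=n$. Label the cell $(i,j)$ like the vertex $\nu(m-i,n-j)$. This is a solution. ∎

### 5.3 Graphs as terms

Identify $Q$ with $\{1,\dots,q\}$. Write $\alpha^k\to\beta$ for the type with $k$ arguments of type $\alpha$ and result $\beta$. Put
$$V=U^{q+1}\to o,\qquad G=V\to U^{2q+1}\to o,\qquad X:G^{|\Lambda|}\to V\to V.$$
These have orders three, four and five.

A term of the type of $X$ is a *spine* if it has the form $\lambda(x_a)_{a\in\Lambda}\,y\,\overline p_0.N_0$, where
$$N_{i-1}=x_{a_i}(\lambda\overline p_i.N_i,\ A_i,\ \overline H_i,\ \overline H'_i)\quad(1\le i\le n),\qquad N_n=y(A_{n+1},\overline H_{n+1}).$$
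Here $\overline p_i=(p_i^0,\dots,p_i^q)$. Each *bundle* $\overline H_i$ or $\overline H'_i$ consists of $q$ terms of type $U$.

The terms $A_i$, $H_i^u$ and $H_i'^u$ are the *handlers* of node $i$. The handler $A_i$ has *kind* $0$, and $H_i^u$ and $H_i'^u$ have kind $u$. A handler is a *word* if it is a composition of variables $p_j^u$. Its first letter is the outermost one.

**Definition 5.4 (Probes).** A *probe* is a term
$$X\bigl((\lambda h\,A\,\overline H\,\overline H'.\,B_a)_{a\in\Lambda},\ \lambda A\,\overline H.\,E,\ \overline P\bigr).$$
Let $z:o$, $s:U$ and $b:U\to o$ be variables. For $v\in Q$, let $\langle v\rangle$ be the $q$-tuple with $\mathrm{id}$ at position $v$ and $K(\bot)$ elsewhere. Within $B_a$ or $E$, the letter $D$ ranges over the handler arguments, and $\mathrm{all}$ is their composition. We use the following probes.

1. $\mathit{Spine}$ has $\overline P=(K(\bot),\dots,K(\bot))$, $B_a=h(\overline P)$ and $E=z$.
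2. $\mathit{Word}$ has $\overline P=(\mathrm{id},\dots,\mathrm{id})$, $B_a=s(h(\mathrm{all},\mathrm{id},\dots,\mathrm{id}))$ and $E=b(\mathrm{all})$.
3. $\mathit{Empty}$ has $\overline P=(K(\bot),\dots,K(\bot))$, $B_a=h(\overline P)\vee\bigvee_DD(z)$ and $E=\bigvee_DD(z)$.
4. $\mathit{Kind}_u$, for $0\le u\le q$, has $P^u=\mathrm{id}$ and $P^w=K(z)$ for $w\ne u$. It has $B_a=h(\overline P)\vee\bigvee_DD(\bot)$ and $E=\bigvee_DD(\bot)$, with $D$ restricted to kind $u$.
5. $\mathit{Total}_v$, for $v\in Q$, has $\overline P=(K(z),\langle v\rangle)$, $B_a=h(K(C_1),\langle v\rangle)$ and $E=\bigvee_uH^u(A(\bot))$, where
$$C_k=h(K(C_{k+1}),\langle k\rangle)\quad(1\le k\le q),\qquad C_{q+1}=\bigvee_{u,w}H^u(H'^w(A(\bot))).$$
6. $\mathit{Run}$ has $\overline P=(K(z),\langle v_\#\rangle)$, $E=\bigvee_{u\text{ bad}}H^u(A(\bot))$ and
$$B_a=\bigvee_v h\Bigl(K\Bigl(\bigvee_{u,w\,:\,v\in\delta_a(u,w)}H^u(H'^w(A(\bot)))\Bigr),\ \langle v\rangle\Bigr).$$

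Put $\mathit{Neg}=\mathit{Empty}\vee\mathit{Run}\vee\bigvee_u\mathit{Kind}_u$. Let $M$ be a term in which $z,s,b$ are not free. It *passes* if, with $X:=M$:

- $\mathit{Spine}=z$;
- $\mathit{Word}=s^n(b(\mathrm{id}))$ for some $n$;
- $z$ occurs in every $\mathit{Total}_v$;
- $z$ does not occur in $\mathit{Neg}$.

**Lemma 5.5.** Some term passes iff there is a correct graph.

*Proof.* Suppose that $M$ passes. We extract a graph in four steps.

*The spine.* Follow the first arguments of the heads $x_a$ in $M$. If the first other head is a variable $p_j^u$, then $\mathit{Spine}=\bot$. If it is a symbol of $M$, then that symbol heads $\mathit{Spine}$. So it is $y$, and $M$ is a spine.

*The handlers.* Consider the values of handlers and variables in the evaluation of $\mathit{Word}$. A composition of terms of type $U$ equals $\mathrm{id}$ only if every factor does. A handler with value $\mathrm{id}$ is a word whose letters all have value $\mathrm{id}$. Indeed, $x_a$ produces the head $s$, $y$ produces the head $b$, and a symbol of $M$ remains in place.

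Call a node *sound* if all its handlers have value $\mathrm{id}$. Node $n+1$ is sound. If $p_j^0$ with $j\ge1$ occurs in a handler of a sound node, then node $j$ is sound too.

Since $z$ does not occur in $\mathit{Empty}$, the words at sound nodes are nonempty. Since it does not occur in $\mathit{Kind}_u$, those of kind $u$ contain only letters $p_j^u$.

Define the *chain* by starting at $n+1$ and moving from $i$ to $j$ when $p_j^0$ is the first letter of $A_i$. It ends at $0$, and its other nodes are sound. Call the nodes of the chain other than $0$ and $n+1$ *active*.

*The bundles.* Given values $v_0,\dots,v_n\in Q$, call a word of kind $u\ge1$ *true* if $v_j=u$ for each of its letters $p_j^u$. When every $(p_j^1,\dots,p_j^q)$ is replaced by $\langle v_j\rangle$, true words become $\mathrm{id}$ and the others become $K(\bot)$. We claim:

**(a)** $z$ occurs in $\mathit{Total}_v$ iff every bundle on the chain contains a true word, for all values of the active nodes, when all other nodes have value $v$.

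**(b)** $z$ occurs in $\mathit{Run}$ iff there are values with $v_0=v_\#$ such that $H_{n+1}^u$ is true for some bad $u$, and each active node $i$ has true words $H_i^u,H_i'^w$ with $v_i\in\delta_{a_i}(u,w)$.

In both probes, every $p_j^0$ receives a constant function $K(t_j)$. We use downward induction on $i$, for arbitrary $t_0,\dots,t_i$ and $v_0,\dots,v_i$. Let $j$ be the largest node of the chain with $j\le i$. The induction statement is that $z$ occurs in the value of $N_i$ iff it occurs in $t_j$ and the stated condition holds for the nodes after $i$.

For $i=n$, this follows from the form of $E$. If $i$ is not active, then $t_i$ is irrelevant. In that case $\mathit{Total}_v$ examines only $v_i=v$, while $\mathit{Run}$ allows any $v_i$.

If $i$ is active, the nested terms $C_k$ of $\mathit{Total}_v$ require success for every value $v_i$, and then a true word in each bundle of $i$. In $\mathit{Run}$, the disjunction requires success for one value $v_i$ permitted by $\delta_{a_i}$ and by true words. In both probes, $z$ must finally occur in $A_i(\bot)$, which is the term $t_{j'}$ of the next node $j'$ of the chain. This proves (a) and (b).

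Now merge $0$ and all inactive nodes among $1,\dots,n$ into a sink. By (a), applied for every $v$, each bundle on the chain has a true word under every assignment of values to the resulting vertices.

Choose one letter from each word of such a bundle. Suppose the chosen letters do not all belong to one vertex. Then each vertex can be given a value different from the kinds chosen at it, and this makes all the words false. Hence the chosen letters always belong to one vertex. Since $q\ge2$, all letters of the bundle belong to that vertex.

*The graph.* For an active node $i$, let $\varphi_1(i)$ and $\varphi_2(i)$ be the vertices of its two bundles. Let the root be the vertex of $\overline H_{n+1}$. A run giving the root a bad value would satisfy the condition in (b). As $z$ does not occur in $\mathit{Run}$, the graph is correct.

Conversely, take a correct graph with vertices $0,\dots,n$. Form the spine with
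$$A_i=p_{i-1}^0,\qquad H_i^u=p^u_{\varphi_1(i)},\qquad H_i'^u=p^u_{\varphi_2(i)},\qquad H_{n+1}^u=p^u_{\text{root}}.$$
Direct evaluation gives the required results for the first four kinds of probe. All nodes $1,\dots,n$ are active, and the condition in (a) holds. Values satisfying (b) would form a run giving the root a bad value. So this spine passes. ∎

**Proof of Theorem 5.1.** Let $W:(U\to U)\to o$ be a variable, which has order four. Put $\sigma=\lambda x.x\vee\bot$ and
$$
\begin{aligned}
\Phi_1&=\lambda gz.\,g(\mathit{Spine}),\\
\Phi_2&=\lambda gz.\,\mathit{Word}\{s:=\mathrm{id},\ b:=\lambda A.g(A(z))\},\\
\Psi&=\mathit{Word}\{s:=\sigma,\ b:=\lambda A.W(\lambda gz.g(A(z)))\}.
\end{aligned}
$$
Let $\Pi:U$ be the composition of the terms
$$\lambda z.\mathit{Spine},\qquad\lambda z.\Phi_2(K(z),\bot),\qquad\lambda z.\Phi_2(\mathrm{id},z),\qquad\lambda z.\mathit{Total}_v\quad(v\in Q).$$
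With a new function symbol $\mathrm f$, the rule is
$$\mathrm f\bigl(\Pi,\ W(\Phi_1),\ W(\Phi_2),\ \Psi,\ \mathit{Neg}\{z:=W(\underline2)\}\bigr)\ \to\ \Pi(W(\underline2)).$$
It is computable from the tiling instance, and its free variables are $X$ and $W$. By Proposition 2.3 and Lemmas 5.3 and 5.5, it suffices to show that the rule fails to be finitely branching iff some term passes.

Suppose $M$ passes. Substitute $M$ for $X$ and $W_k=\lambda n.\,n^k(\sigma)(\bot)$ for $W$. Then $\Phi_1=\Phi_2=\underline1$, and the last argument of $\mathrm f$ does not depend on $W$. So the left-hand side depends on $k$ only through $W_k(\underline1)=\sigma(\bot)$, and is the same for all $k$. The term $\Pi$ keeps its argument, so the right-hand side contains $W_k(\underline2)=\sigma^{2^k}(\bot)$. There are infinitely many reducts.

Suppose no term passes. Fix $t$, and consider the instances of the rule whose left-hand side is $t$. Then $\Pi$ is determined by $t$. If $\Pi$ erases its argument, there is only one reduct.

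Otherwise every factor of $\Pi$ keeps its argument. So $z$ occurs in every $\mathit{Total}_v$, and both $g$ and $z$ occur in the bodies of $\Phi_1$ and $\Phi_2$. It remains to confine $W(\underline2)$ to a finite set depending only on $t$.

If $\Phi_1$ or $\Phi_2$ differs from $\underline1$, it is expanding, and Lemma 5.2 applies to an argument of $t$.

Otherwise $\mathit{Spine}=z$. As in Lemma 5.5, the value of $X$ is a spine, so $\mathit{Word}=s^n(b(C))$ for some $C$. Write $C=\lambda x.s^m(u)$, where $u$ is not headed by $s$. If $u$ were headed by $b$ or by another symbol, then $\Phi_2$ would differ from $\underline1$. Thus $C=\lambda x.s^m(x)$, and there are two cases.

- If $m>0$, then $\Psi$ has the subterm $W(\lambda gz.g(\sigma^m(z)))$. The argument of $W$ is expanding, so Lemma 5.2 applies to one of the finitely many subterms of $t$.
- If $m=0$, the value of $X$ meets the first three conditions for passing. Hence $z$ occurs in $\mathit{Neg}$, and $W(\underline2)$ is itself a subterm of $t$.

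So the rule is finitely branching. ∎

## 6 Conclusion

Finite branching of a finite HRS is decidable up to order four and undecidable from order five. Plain function-passing implies it at every order. For finite systems, the branching hypothesis of [SKB11] can therefore be omitted within their class of systems. Outside that class, it can be checked exactly up to order four, and no algorithm checks it in general.

Two problems remain. Our algorithm uses Dickson's lemma and Petri net reachability, and we have not determined the complexity of finite branching at any order. Also, the type of $X$ in Theorem 5.1 depends on the tiling instance. We do not know whether the problem stays undecidable when the types of the free variables are fixed.
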